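\documentclass[journal,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}
\usepackage{booktabs}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\rtx}{\mathsf{rtx}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Signaling through Retransmissions: Optimal LQG Control and Exact Stabilizability over Finite-State HARQ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear-quadratic control of a partially observed Gauss--Markov process over a packet-erasure channel with hybrid automatic repeat request (HARQ). Packets are unquantized, acknowledgments are ideal, retransmissions are capped, and the fading is a finite Markov chain known at both ends. The decoder learns whether each packet is new or repeated even when the packet is lost, so this choice can itself carry information. Soleymani, Baras, and G\"und\"uz derived a threshold switching policy and a linear decoder under the assumption that such signaling is negligible. We remove that assumption. We prove that a globally optimal solution exists among all causal policies and packet contents, and obtain it from a finite-dimensional Bellman equation. It consists of a threshold switching policy and a certainty-equivalent controller whose filter carries a correction read from a table. Under a nondegeneracy condition, it strictly outperforms the linear decoder at every horizon of at least two. For unstable time-invariant vector plants with the usual stabilizability and detectability properties, irreducible fading, and error rates in $(0,1)$, we determine the exponential growth rate of the optimal cost and a necessary and sufficient condition for mean-square stabilizability. The condition is strictly weaker than the exact one for the linear decoder. Between the two, the optimal cost is bounded while that of the linear decoder diverges.
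\end{abstract}

\section{Introduction}
A feedback loop that is closed over a wireless link has to cope with lost packets. A \emph{hybrid automatic repeat request} (HARQ) protocol lets the receiver combine the failed copies of a packet, so that a repeated packet is more likely to be decoded than a new one. After each loss, the sensor must therefore choose between fresh data and reliable delivery. In order to combine copies, the receiver has to be told in every slot which choice was made. We call this indication the \emph{flag}. If the choice depends on the state of the plant, the flag is itself a message about the state, and it arrives even when the packet does not.

Soleymani, Baras, and G\"und\"uz~\cite{sbg} posed the joint design of the switching and control policies for such a system as a team problem with a linear-quadratic cost (see also the journal article~\cite{sbgj}; our comparisons refer to~\cite{sbg}). Their decoder observes the flags, but the signaling effect is assumed to be negligible. Under this assumption, their Theorems~1 and~2 give a threshold switching policy and a certainty-equivalent controller driven by a linear filter. In this article, we solve the team problem with signaling taken into account, for finite-state fading, and we determine how much is gained.

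\subsection{Related Work}
HARQ has been studied for status updating under the age of information~\cite{ceran} and the age of incorrect information~\cite{bount}. For remote estimation of a linear process, Huang \emph{et al.}~\cite{huang} optimized signal-independent HARQ policies over static and finite-state Markov channels, and gave sufficient conditions for a bounded error. Without retransmissions, necessary and sufficient conditions over Markov fading channels were obtained by Liu \emph{et al.}~\cite{liu1,liu2}. In these conditions the plant enters only through its spectral radius.

Signaling is known to bring no gain in several scalar problems of scheduling and power control, where a linear estimator is globally optimal~\cite{lipsa,ren,chak,etci}. In contrast, symmetric policies can be suboptimal when the sensor chooses between two channels~\cite{gao}, and the timing of events can help to stabilize a plant~\cite{khoj}. The common-information approach~\cite{nayyar} treats signaling in general through a dynamic program on beliefs, which is infinite dimensional for a Gaussian source. Certainty equivalence for encoders that know the past inputs is studied in~\cite{yuksel,rabi}. Finally, data-rate theorems~\cite{tati,nair,minero,kostina} concern digital links whose rate or reliability does not depend on the symbols sent. In our problem, each flag also determines the probability that the current burst of losses goes on.

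\subsection{Contributions and Outline}
All results concern the model of Section~\ref{sec:prob}. (I)~We prove that a globally optimal solution exists and give its structure, with no assumption on signaling (Theorem~\ref{thm:1}). (II)~If a first retransmission is more reliable than a new transmission, error rates lie in $(0,1)$, and one matrix product is nonzero, we show that the decoder of~\cite{sbg} is strictly suboptimal for any horizon $N\geq2$, whatever switching policy accompanies it (Theorem~\ref{thm:2}). (III)~For time-invariant systems that satisfy Assumption~\ref{as:1}, we find the exact growth rate and the exact boundedness condition, both for the optimal cost and for the best cost under that decoder. The two thresholds always differ (Theorem~\ref{thm:3}).

The proofs use several ideas from elsewhere. Our tables play a role similar to the prescriptions of~\cite{nayyar}. Rotating coordinates, zooming out after an overflow, and occasional overflow tests come from~\cite{tati}, \cite{brockett}, and~\cite{kostina}, respectively. The use of H\"older's inequality in the converse is classical in quantization theory~\cite{gray}, the function $\varphi$ below is the eigenvalue form of Falconer's singular value function~\cite{falconer}, and soft-maximum potentials are standard in online learning~\cite{cbl}.

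Section~\ref{sec:prob} sets up the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:num} evaluates them on the channel used in~\cite{sbg}, and Section~\ref{sec:con} closes the article. The Appendix contains the proofs.

\subsection{Notation}
We write $x_{p:q}$ for $(x_p,\dots,x_q)$, $|x|$ for the Euclidean norm, and $\|x\|_X^2=x^TXx$. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|_\infty$, Lebesgue measure by $\vol$, and an indicator by $\ind$. The one-point compactification of $\R^m$ is $\bar{\R}^m=\R^m\cup\{\infty\}$. We use the conventions $0\cdot\infty=0$ and $\infty-\infty=0$. The relation $X\lesssim Y$, or $Y\gtrsim X$, means that $X$ is at most a constant multiple of $Y$. Such constants may depend on the model and on design parameters, but not on time indices or on the horizon. In lower bounds they do not depend on the policies either.

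\section{Problem Statement}\label{sec:prob}
The process and the sensor obey
\begin{align}
x_{k+1}=A_kx_k+B_ka_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{align}
with state $x_k\in\R^n$ and input $a_k\in\R^m$. The vectors $x_0$, $w_k$, and $v_k$ are independent and Gaussian. The initial state has mean $m_0$ and covariance $M_0$, and the noises have zero means and covariances $W_k\succ0$ and $V_k\succ0$.

In slot $k$ the encoder selects a flag $u_k\in\{\tx,\rtx\}$. Under $\tx$ it forms and sends a new payload, which is a real vector. Under $\rtx$ it repeats the payload of slot $k-1$. We set $\gamma_k=1$ if the packet is delivered and $\gamma_k=0$ if it is lost. A payload can be repeated only after a loss, and at most $\omega$ times, where $1\leq\omega<\infty$. Starting from $\tau_0=0$, define
\begin{align}
j_k=\tau_k\ind_{u_k=\rtx},\qquad \tau_{k+1}=(1-\gamma_k)(j_k+1).
\end{align}
Thus $j_k$ counts the earlier attempts for the payload of slot $k$. Choosing $u_k$ amounts to choosing $j_k\in\mathcal{J}(\tau_k)$, where $\mathcal{J}(\tau)=\{0,\tau\}$ if $1\leq\tau\leq\omega$, and $\mathcal{J}(\tau)=\{0\}$ if $\tau\in\{0,\omega+1\}$.

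The fading state $h_k$ is a Markov chain on a finite set $\mathcal{H}$ with transition matrix $\Pi$. The packet error rate in slot $k$ is $\lambda(h_k,j_k)\in[0,1]$. We realize the losses as $\gamma_k=\ind_{U_k>\lambda(h_k,j_k)}$, where the $U_k$ are independent and uniform on $[0,1]$. The fading, the $U_k$, and the Gaussian variables are mutually independent. The channel output $z_{k+1}$ is the payload of slot $k$ if $\gamma_k=1$, and an erasure symbol otherwise. Error rates that depend on the gains seen by earlier copies, as in~\cite{huang}, are covered by letting $h_k$ list the last $\omega+1$ gains.

The decoder and the encoder have the information sets
\begin{align*}
\mathcal{I}^d_k&=\{z_{1:k},h_{0:k},a_{0:k-1},u_{0:k-1},\gamma_{0:k-1}\},\\
\mathcal{I}^e_k&=\mathcal{I}^d_k\cup\{y_{0:k}\}.
\end{align*}
An encoding policy $\pi$ selects flags and new payloads as Borel functions of $\mathcal{I}^e_k$, and a decoding policy $\mu$ selects $a_k$ as a Borel function of $\mathcal{I}^d_k$. Both may use private or shared random seeds that are independent of the system. The cost of a profile $(\pi,\mu)$ is
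\begin{align}
\Upsilon_N=\frac{1}{N+1}\E\bigg[\sum_{k=0}^{N+1}\|x_k\|^2_{Q_k}+\sum_{k=0}^{N}\|a_k\|^2_{R_k}\bigg]
\end{align}
with $Q_k\succeq0$ and $R_k\succ0$, and $\Upsilon^\star_N$ denotes its infimum over all profiles. This is the problem of~\cite{sbg} without the assumption on signaling. The one restriction that we add is that the Markov chain behind the error rates has finitely many states.

\section{Main Results}\label{sec:main}
We first introduce the objects that appear in the theorems. Starting from $S_{N+1}=Q_{N+1}$, let
\begin{align*}
\Lambda_k&=B_k^TS_{k+1}B_k+R_k,& L_k&=\Lambda_k^{-1}B_k^TS_{k+1}A_k,\\
\Gamma_k&=L_k^T\Lambda_kL_k,& S_k&=Q_k+A_k^TS_{k+1}A_k-\Gamma_k.
\end{align*}
Let $\check{x}_k=\E[x_k|\mathcal{I}^e_k]$ be the Kalman estimate, with error covariance $P_k$, gain $K_k$, and innovation $\nu_k$. With $\eta_k=K_k\nu_k$, we have $\check{x}_0=m_0+\eta_0$ and $\check{x}_{k+1}=A_k\check{x}_k+B_ka_k+\eta_{k+1}$.

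Suppose that the last payload received by time $k$ was formed at time $g$. The \emph{linear filter} $\bar{x}_k$ is obtained from $\check{x}_g$ by applying the maps $x\mapsto A_tx+B_ta_t$ for $t=g,\dots,k-1$. If nothing has been received, the iteration starts from $m_0$ at $t=0$. The decoder of~\cite[Theorem~2]{sbg} is $a_k=-L_k\bar{x}_k$, used with the payloads $\check{x}_k$. We call it the \emph{linear decoder}, and write $\Upsilon^{\lin}_N$ for the infimum of its cost over all switching policies. In particular, the profile of~\cite{sbg} costs at least $\Upsilon^{\lin}_N$.

Let $e_k=\check{x}_k-\bar{x}_k$. Let $\varepsilon_{k+1}$ be the sum of the corrections $\eta_t$ made after the payload of slot $k$ was formed, each propagated to time $k+1$. With $\varepsilon_0=e_0=\eta_0$, these definitions give
\begin{equation}\label{eq:err}
\begin{aligned}
\varepsilon_{k+1}&=\ind_{u_k=\rtx}A_k\varepsilon_k+\eta_{k+1},\\
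e_{k+1}&=\gamma_k\varepsilon_{k+1}+(1-\gamma_k)(A_ke_k+\eta_{k+1}).
\end{aligned}
\end{equation}

We describe a decoder by its \emph{offsets} $-a_k-L_k\bar{x}_k$, which we arrange in tables. Let $\mathcal{C}_N=\bar{\R}^m$, let $\mathcal{D}_N$ be a single point, and for $k<N$ set
\begin{align*}
\mathcal{C}_k=\bar{\R}^m\times\mathcal{C}_{k+1}^{\{\tx,\rtx\}\times\mathcal{H}},\qquad
\mathcal{D}_k=(\mathcal{D}_{k+1}\times\mathcal{C}_{k+1})^{\mathcal{H}}.
\end{align*}
A \emph{loss table} $c\in\mathcal{C}_k$ contains the present offset $c^\circ$ and the tables $c^{u,h'}$ that take over if slot $k$ is lost with $u_k=u$ and $h_{k+1}=h'$. A \emph{delivery table} $d\in\mathcal{D}_k$ belongs to a payload. For each $h'$, it contains the loss table $d^{1,h'}$ that takes over if this payload is delivered in slot $k$, and the delivery table $d^{0,h'}$ that remains if it is not.

We define value functions $J_k$ of $\theta=(e,\varepsilon,h,\tau,c,d)$, with values in $[0,\infty]$, by $J_N(\theta)=\|L_Ne-c^\circ\|^2_{\Lambda_N}$ and
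\begin{align}\label{eq:bellman}
J_k(\theta)=\|L_ke-c^\circ\|^2_{\Lambda_k}+\min\big\{G^{\tx}_k(\theta),G^{\rtx}_k(\theta)\big\}
\end{align}
for $k<N$. The quadratic term is $+\infty$ when $c^\circ=\infty$, and
\begin{align}
G^{\tx}_k(\theta)&=\inf_{d'\in\mathcal{D}_k}G_k(e,0,h,0,c,d'),\label{eq:gtx}\\
G^{\rtx}_k(\theta)&=\begin{cases}G_k(e,\varepsilon,h,\tau,c,d),&1\leq\tau\leq\omega,\\+\infty,&\text{otherwise.}\end{cases}\nonumber
\end{align}
Here, with $e'=A_ke+\eta_{k+1}$, $\varepsilon'=A_k\varepsilon+\eta_{k+1}$, and $u$ the flag that corresponds to $j$,
\begin{align*}
&G_k(e,\varepsilon,h,j,c,d)\\
&=\sum_{h'}\Pi_{hh'}\E\Big[\lambda(h,j)J_{k+1}\big(e',\varepsilon',h',j+1,c^{u,h'},d^{0,h'}\big)\\
&\qquad+\big(1-\lambda(h,j)\big)J_{k+1}\big(\varepsilon',\varepsilon',h',0,d^{1,h'},d^{0,h'}\big)\Big].
\end{align*}
When $\tau=0$, the value $J_k$ does not depend on $d$, so we can set
\begin{align}\label{eq:init}
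J^\star(h)=\inf_{c\in\mathcal{C}_0}\E\big[J_0(\eta_0,\eta_0,h,0,c,d)\big].
\end{align}
Finally, let $\Theta_N=\E\|x_0\|^2_{S_0}+\sum_{k=0}^N\tr(S_{k+1}W_k+\Gamma_kP_k)$.

\begin{theorem}\label{thm:1}
In the model of Section~\ref{sec:prob}, the infimum in~\eqref{eq:gtx} is attained by a Borel map $\delta_k(e,h,c)$, and that in~\eqref{eq:init} by a table $c^\star(h)$. The following deterministic profile is admissible and globally optimal, and $(N+1)\Upsilon^\star_N=\Theta_N+\E[J^\star(h_0)]$.

\emph{Encoder.} A payload formed at time $k$ equals $\check{x}_k$. For $k<N$,
\begin{align}\label{eq:switch}
u_k=\begin{cases}\tx,&\text{if }\Omega_k\geq0,\\ \rtx,&\text{otherwise,}\end{cases}
\end{align}
where $\Omega_k=G^{\rtx}_k(\theta_k)-G^{\tx}_k(\theta_k)$ and $\theta_k=(e_k,\varepsilon_k,h_k,\tau_k,c_k,d_k)$. The last flag is $u_N=\tx$. The tables start from $c_0=c^\star(h_0)$ and any $d_0$, and evolve as
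\begin{align}\label{eq:tables}
d_{k+1}=\tilde{d}_k^{\,0,h_{k+1}},\quad
c_{k+1}=\begin{cases}c_k^{u_k,h_{k+1}},&\gamma_k=0,\\ \tilde{d}_k^{\,1,h_{k+1}},&\gamma_k=1,\end{cases}
\end{align}
where $\tilde{d}_k=\delta_k(e_k,h_k,c_k)$ if $u_k=\tx$, and $\tilde{d}_k=d_k$ if $u_k=\rtx$.

\emph{Decoder.} The table $c_k$ is a function of $\mathcal{I}^d_k$, and almost surely
\begin{align}\label{eq:ce}
a_k=-L_k\bar{x}_k-c_k^\circ=-L_k\E[x_k|\mathcal{I}^d_k].
\end{align}
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:2}
Let $N\geq2$, let all error rates lie in $(0,1)$, and let $\lambda(h,1)<\lambda(h,0)$ for every $h$. If
\begin{align}\label{eq:nondeg}
K_{N-1}^TA_{N-1}^T\Gamma_NA_{N-1}A_{N-2}K_{N-2}\neq0,
\end{align}
then $\Upsilon^\star_N<\Upsilon^{\lin}_N$.
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

To measure the gap over long horizons, we turn to time-invariant systems.

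\begin{assumption}\label{as:1}
The matrices $A,B,C,W,V,Q,R$ are constant. The pair $(A,B)$ is stabilizable, the pairs $(A,C)$ and $(A,Q^{1/2})$ are detectable, and $A$ has an eigenvalue of modulus greater than one. The matrix $\Pi$ is irreducible, and all error rates lie in $(0,1)$.
\end{assumption}

Let $\alpha_1\geq\dots\geq\alpha_{n_u}>1$ be the moduli of the eigenvalues of $A$ outside the closed unit disc, repeated according to algebraic multiplicity. For real $s\in[1,n_u]$, define
\begin{align}
\varphi(s)=\alpha_1\cdots\alpha_{\lfloor s\rfloor}\,\alpha_{\lceil s\rceil}^{\,s-\lfloor s\rfloor}.
\end{align}
This is the maximum of $\prod_i\alpha_i^{t_i}$ over $t_i\in[0,1]$ with $\sum_it_i=s$. For a positive function $f$ on $\mathcal{H}\times\{0,\dots,\omega+1\}$, let
\begin{align}\label{eq:g}
g_j=\lambda(h,j)\sum_{h'}\Pi_{hh'}f(h',j+1),
\end{align}
and define, for $1\leq s<\infty$,
\begin{align}
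(\T_sf)(h,\tau)=\bigg(\sum_{j\in\mathcal{J}(\tau)}g_j^{-s/2}\bigg)^{-2/s}.
\end{align}
We also set $(\T_\infty f)(h,\tau)=\min_{j\in\mathcal{J}(\tau)}g_j$. Write $f^s_l=\T_s^l\mathbf{1}$ for the iterates of the constant function one, and let
\begin{gather}
r_s=\lim_{l\to\infty}\big(\max f^s_l\big)^{1/l},\\
\kappa=\max_{1\leq s\leq n_u}\varphi(s)^{2/s}r_s,\qquad \kappa_{\lin}=\alpha_1^2r_\infty.
\end{gather}
Lemma~\ref{lem:op} shows that the limit and the maximum exist. The numbers $r_s$ depend on the channel only.

\begin{theorem}\label{thm:3}
Under Assumption~\ref{as:1}, the following statements hold.

(i) The optimal cost $\Upsilon^\star_N$ is bounded in $N$ if and only if $\kappa<1$. This is also necessary and sufficient for the existence of a profile with $\sup_{k\geq0}\E|x_k|^2<\infty$. Moreover,
\begin{align*}
\lim_{N\to\infty}(\Upsilon^\star_N)^{1/N}=\max\{1,\kappa\}.
\end{align*}

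(ii) The cost $\Upsilon^{\lin}_N$ is bounded in $N$ if and only if $\kappa_{\lin}<1$. Moreover,
\begin{align*}
\lim_{N\to\infty}(\Upsilon^{\lin}_N)^{1/N}=\max\{1,\kappa_{\lin}\}.
\end{align*}

(iii) We have $\kappa<\kappa_{\lin}$.
\end{theorem}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

\begin{corollary}\label{cor:1}
Let Assumption~\ref{as:1} hold with a single fading state, and put $\varpi_j=\lambda(0)\cdots\lambda(j-1)$. Then $r_\infty=\min_{1\leq j\leq\omega+1}\varpi_j^{1/j}$, and for finite $s$ the number $r_s$ is the positive root of $\sum_{j=1}^{\omega+1}(r^j/\varpi_j)^{s/2}=1$. Hence the plant is mean-square stabilizable if and only if
\begin{align}\label{eq:static}
\sum_{j=1}^{\omega+1}\varpi_j^{-s/2}\varphi(s)^{-j}>1\quad\text{for all real }s\in[1,n_u].
\end{align}
\end{corollary}
\begin{IEEEproof}
Given in the Appendix.
\end{IEEEproof}

\begin{remark}
Freezing all tables at zero in~\eqref{eq:bellman} gives the linear decoder and a switching rule of the kind found in~\cite[Theorem~1]{sbg}. One difference remains. The proof in~\cite{sbg} identifies the costs-to-go after a lost transmission and after a lost retransmission. We keep them apart, since the two events leave different counters and different payloads in the buffer. With free tables, the encoder in effect chooses how the decoder will read the flags once the new payload arrives, and the decoder recovers this choice from the payload. This is why no belief state is needed.
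\end{remark}

\begin{remark}
The size of the tables grows exponentially with $N$, so Theorem~\ref{thm:1} is a structural result and not an efficient algorithm. The policy that proves sufficiency in Theorem~\ref{thm:3}(i) is explicit and stores a fixed number of variables. We do not claim that it is optimal at a given horizon.
\end{remark}

\begin{remark}
For a static channel without a cap, the sufficient condition of~\cite[Theorem~1]{huang} is $\alpha_1^2\max_{j\geq1}\lambda(j)<1$. By Corollary~\ref{cor:1}, it implies $\kappa_{\lin}<1$ for all large $\omega$, which is strictly more demanding than $\kappa<1$. If all error rates are formally set to one, \eqref{eq:static} says that $\sum_i\log\alpha_i$ is below Shannon's capacity~\cite{shannon} of the constrained flag sequence, in agreement with the data-rate theorem~\cite{nair}.
\end{remark}

\section{Numerical Results}\label{sec:num}
We take the channel of the example in~\cite{sbg}, for which $\omega=1$, $\lambda(0)=0.5$, and $\lambda(1)=0.05$, and plants that satisfy Assumption~\ref{as:1}. All numbers below are evaluations of Corollary~\ref{cor:1}. Condition~\eqref{eq:static} becomes $\varphi(s)<\Phi(s)$ for all $s\in[1,n_u]$, where
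\begin{align*}
\Phi(s)=r_s^{-s/2}=\tfrac12\Big(2^{s/2}+\sqrt{2^s+4\cdot40^{s/2}}\Big),
\end{align*}
while the linear decoder needs $\alpha_1<40^{1/4}$. Table~\ref{tab:1} lists the critical modulus when all unstable modes have the same modulus. For a scalar plant, signaling raises it by about $32\%$. If $A=3$, then $\kappa\approx0.817$ and $\kappa_{\lin}\approx1.423$. The optimal cost is then bounded, whereas the cost of the linear decoder grows exponentially under every switching policy.

\begin{table}[t]
\centering
\caption{Critical modulus for $n_u$ unstable modes of equal modulus}
\label{tab:1}
\begin{tabular}{lccc}
\toprule
 & $n_u=1$ & $n_u=2$ & $n_u=4$\\
\midrule
Globally optimal profile & $3.319$ & $2.721$ & $2.546$\\
Linear decoder & $2.515$ & $2.515$ & $2.515$\\
\bottomrule
\end{tabular}
\end{table}

Non-integer values of $s$ cannot be left out of~\eqref{eq:static}. For $A=\diag(3.31,2.23)$, we have $\varphi(1)=3.31<\Phi(1)\approx3.319$ and $\varphi(2)\approx7.381<\Phi(2)\approx7.403$. However, $\varphi(3/2)\approx4.943>\Phi(3/2)\approx4.917$, so this plant cannot be stabilized.

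\section{Conclusions}\label{sec:con}
When the decoder sees the HARQ flag in every slot, the choice between a new and a repeated packet affects freshness, reliability, and the information carried by the choice itself. For finite-state fading, we found a globally optimal profile that accounts for all three. Under Assumption~\ref{as:1}, we also found the exact stabilizability condition and showed that it is strictly weaker than the one for the linear decoder. Efficient approximation of the optimal tables, continuous fading, and errors in the flags or the acknowledgments remain open.

\section*{The Appendix}
We establish five lemmas and then prove the theorems. Conditioning on the random seeds turns any profile into a deterministic one, so lower bounds need only be proved for deterministic profiles.

We use the following standard facts on Kalman filtering with known inputs. The innovations $\nu_k$ do not depend on the profile, and are independent Gaussian vectors with zero means and nonsingular covariances. Let $\mathcal{F}_k$ be generated by $\nu_{0:k}$, $h_{0:k}$, and $U_{0:k-1}$. Under a deterministic profile, $\mathcal{I}^e_k$ is $\mathcal{F}_k$-measurable, and $x_k-\check{x}_k$ is independent of $\mathcal{F}_k$. The first lemma is the usual completion of squares, which is also used in~\cite{sbg}.

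\begin{lemma}\label{lem:sq}
Every deterministic profile satisfies
\begin{align}\label{eq:sq}
(N+1)\Upsilon_N=\Theta_N+\sum_{k=0}^N\E\|a_k+L_k\check{x}_k\|^2_{\Lambda_k}.
\end{align}
\end{lemma}
\begin{IEEEproof}
If some input is not square integrable, the first such input makes both sides infinite. Otherwise, the definition of $S_k$ gives
\begin{align*}
&\E\big[\|x_k\|^2_{Q_k}+\|a_k\|^2_{R_k}+\|x_{k+1}\|^2_{S_{k+1}}-\|x_k\|^2_{S_k}\big]\\
&\qquad=\E\|a_k+L_kx_k\|^2_{\Lambda_k}+\tr(S_{k+1}W_k).
\end{align*}
Since $x_k-\check{x}_k$ is independent of $\mathcal{F}_k$, the first term on the right equals $\E\|a_k+L_k\check{x}_k\|^2_{\Lambda_k}+\tr(\Gamma_kP_k)$. Summing over $k$ proves the claim.
\end{IEEEproof}

Assumption~\ref{as:1} is in force in Lemmas~\ref{lem:op}--\ref{lem:ach}. Let $\underline{\lambda}$ and $\bar{\lambda}$ be the smallest and the largest error rate, and let $\underline{r}=\underline{\lambda}/4$. For finite $s$, $l\geq1$, and a state $(h,\tau)$, form $g_j$ in~\eqref{eq:g} with $f=f^s_{l-1}$, and define the \emph{shares}
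\begin{align}\label{eq:share}
\beta_j=g_j^{-s/2}\Big/\sum_{i\in\mathcal{J}(\tau)}g_i^{-s/2},\qquad j\in\mathcal{J}(\tau).
\end{align}
They sum to one, and they satisfy
\begin{align}\label{eq:equal}
g_j\beta_j^{2/s}=f^s_l(h,\tau)\qquad\text{for every }j\in\mathcal{J}(\tau).
\end{align}

\begin{lemma}\label{lem:op}
The limits $r_s$ exist, lie in $[\underline{r},1]$, and are continuous in $s\in[1,\infty)$. There is a constant $\chi\geq1$ such that
\begin{align}\label{eq:harnack}
\chi^{-1}r_s^l\leq f^s_l(h,\tau)\leq\chi r_s^l
\end{align}
for all $s\in[1,\infty]$, $l\geq0$, and $(h,\tau)$. For $s\in[1,n_u]$, all shares are at least a constant $\underline{\beta}\in(0,1)$, and $r_s\leq(1-\underline{\beta})^{1/n_u}r_\infty$.
\end{lemma}
\begin{IEEEproof}
We drop the superscript $s$. The operator $\T_s$ is monotone and positively homogeneous, and $\frac14\min_jg_j\leq\T_sf\leq\min_jg_j$. Hence $\underline{r}\leq f_1\leq1$, and applying $\T_s^l$ gives $\underline{r}f_l\leq f_{l+1}\leq f_l$.

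Since $j=0$ is always allowed, $f_l(h,\tau)\leq f_l(h,0)$, with equality for $\tau=\omega+1$. Let $1\leq\tau\leq\omega$, and suppose that $f_l(\cdot,\tau+1)\geq tf_l(\cdot,0)$ for all $l$ and some $t\in(0,1]$. For $l\geq1$,
\begin{align*}
g_\tau\geq\underline{\lambda}t\sum_{h'}\Pi_{hh'}f_{l-1}(h',0)\geq\underline{\lambda}tg_0=\underline{\lambda}tf_l(h,0),
\end{align*}
so $f_l(h,\tau)\geq\underline{r}tf_l(h,0)$. This also holds for $l=0$. Downward induction on $\tau$ yields $f_l(h,\tau)\geq\underline{r}^{\omega}f_l(h,0)$ for all $\tau$. Consequently,
\begin{align*}
f_l(h,0)\geq f_{l+1}(h,0)\geq\underline{\lambda}\,\underline{r}^{\omega}\Pi_{hh'}f_l(h',0).
\end{align*}
By irreducibility, $\max f_l\leq\chi\min f_l$ for some $\chi$ that is independent of $s$ and $l$.

Monotonicity and homogeneity make $\max f_l$ submultiplicative and $\min f_l$ supermultiplicative in $l$. By Fekete's lemma, their $l$-th roots have a common limit $r_s\in[\underline{r},1]$, and $\min f_l\leq r_s^l\leq\max f_l$. This proves~\eqref{eq:harnack}. It also shows that the convergence is uniform in $s$, which gives continuity.

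Now let $s\in[1,n_u]$. Any ratio $g_j/g_i$ is at most $\chi/\underline{\lambda}$, so we can take $\underline{\beta}=(1+(\chi/\underline{\lambda})^{n_u/2})^{-1}$. Put $t=(1-\underline{\beta})^{2/n_u}$. We have $f_l\leq\T_\infty f_{l-1}$ at every state, and by~\eqref{eq:equal}, $f_l\leq t\T_\infty f_{l-1}$ at states with two allowed flags. A state with one allowed flag leads to $\tau=1$, which has two. Therefore $f_l\leq t\T_\infty^2f_{l-2}$ at every state. Iterating gives $f_{2l}\leq t^l\T_\infty^{2l}\mathbf{1}$, and so $r_s\leq\sqrt{t}\,r_\infty$.
\end{IEEEproof}

The next two lemmas give the converse. Let $\iota\in\R^{n\times n_u}$ have orthonormal columns that span the invariant subspace of $A$ associated with $\alpha_1,\dots,\alpha_{n_u}$, and define $A_u$ by $A\iota=\iota A_u$.

\begin{lemma}\label{lem:geo}
Uniformly over $s\in[1,n_u]$, $l\geq0$, $b\in\R^{n_u}$, and Borel sets $E\subseteq[0,1]^{n_u}$,
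\begin{align*}
\int_E|A_u^l\zeta+b|^2\,d\zeta\gtrsim\varphi(s)^{2l/s}\vol(E)^{1+2/s}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $\sigma_1\geq\dots\geq\sigma_{n_u}$ be the singular values of $A_u^l$. Weyl's inequalities~\cite[Theorem~3.3.2]{horn} state that the product of the $i$ largest singular values of a matrix is at least the product of its $i$ largest eigenvalue moduli. Let $t_i=\min\{1,\max\{0,s-i+1\}\}$. A geometric mean of the inequalities for $i=\lfloor s\rfloor$ and $i=\lceil s\rceil$ gives $\prod_i\sigma_i^{t_i}\geq\varphi(s)^l$.

The points of the cube with $|A_u^l\zeta+b|\leq\varrho$ lie in a rectangle aligned with the right singular vectors, whose sides are
\begin{align*}
\min\{\sqrt{n_u},2\varrho/\sigma_i\}\leq\sqrt{n_u}\,(2\varrho/\sigma_i)^{t_i}.
\end{align*}
Their volume is thus at most $n_u^{n_u/2}(2\varrho)^s\varphi(s)^{-l}$. Choose $\varrho$ so that this bound equals $\vol(E)/2$. The integral is then at least $\varrho^2\vol(E)/2$, which has the stated size.
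\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Every profile satisfies $\E|x_k|^2\gtrsim\sum_{l=0}^{k-1}\kappa^l$. Every profile with the linear decoder satisfies $\E|x_k|^2\gtrsim\sum_{l=0}^{k-1}\kappa_{\lin}^l$.
\end{lemma}
\begin{IEEEproof}
Fix $0\leq t<k$, put $l=k-t-1$, and consider the event
\begin{align*}
F=\{\gamma_t=1,\ \gamma_{t+1}=\dots=\gamma_{k-1}=0\}.
\end{align*}
These events are disjoint for different $t$. It therefore suffices to show that $\E[|x_k|^2\ind_F]$ is at least a constant multiple of $\kappa^l$, or of $\kappa_{\lin}^l$ for the linear decoder.

Since $W\succ0$, we can realize $w_t$ as $\varsigma\iota\zeta+w'$, where $\varsigma>0$ is a small constant, $\zeta$ is standard Gaussian in $\R^{n_u}$, and $w'$ is an independent Gaussian vector. Let $\mathcal{G}$ be generated by $x_0$, $w'$, all $w_i$ with $i\neq t$, all $v_i$, $h_{0:t+1}$, and $U_{0:t}$. Then $\mathcal{I}^d_{t+1}$ is $\mathcal{G}$-measurable, and $\zeta$ is independent of $\mathcal{G}$ and of the later channel variables $h_i$ and $U_i$. We condition on $\mathcal{G}$ and work on $\{\gamma_t=1\}$, which has probability at least $1-\bar{\lambda}$.

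Consider the words $\sigma=(u_{t+1},h_{t+2},\dots,u_{t+i},h_{t+i+1})$ of length $i\leq l$ that respect the cap when all their slots are lost. Let $p_\sigma$ be the product of the factors $\lambda(h,j)\Pi_{hh'}$ along $\sigma$, and let $(h_\sigma,\tau_\sigma)$ be the final state. Let $E_\sigma$ be the set of $\zeta\in[0,1]^{n_u}$ for which the encoder, faced with these fading states and losses, selects the flags of $\sigma$. By causality, the sets $E_{\sigma uh'}$ do not depend on $h'$, and they partition $E_\sigma$ as $u$ varies.

If $F$ occurs with a word $\sigma$ of length $l$, the inputs $a_{t+1:k-1}$ are determined by $\mathcal{G}$ and $\sigma$. Hence $\iota^Tx_k=\varsigma(A_u^l\zeta+b_\sigma)$, where $b_\sigma$ does not depend on $\zeta$. The density of $\zeta$ is bounded below on the cube, so Lemma~\ref{lem:geo} gives
\begin{align}\label{eq:conv1}
\E[|x_k|^2\ind_F|\mathcal{G}]\gtrsim\varphi(s)^{2l/s}\sum_{|\sigma|=l}p_\sigma\vol(E_\sigma)^{1+2/s}.
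\end{align}
For $g_j>0$ and $t_j\geq0$, H\"older's inequality gives
\begin{align*}
\sum_jg_jt_j^{1+2/s}\geq\Big(\sum_jt_j\Big)^{1+2/s}\Big(\sum_jg_j^{-s/2}\Big)^{-2/s}.
\end{align*}
Applying this to the partition of each $E_\sigma$ shows that
\begin{align*}
\sum_{|\sigma|=i}p_\sigma\vol(E_\sigma)^{1+2/s}f^s_{l-i}(h_\sigma,\tau_\sigma)
\end{align*}
is nondecreasing in $i$. At $i=l$ it is the sum in~\eqref{eq:conv1}, and at $i=0$ it equals $f^s_l(h_{t+1},0)\geq\chi^{-1}r_s^l$. Taking the value of $s$ that attains $\kappa$ proves the first claim.

The linear decoder ignores the flags and the fading during losses. On $F$ we then have $\iota^Tx_k=\varsigma(A_u^l\zeta+b)$ with a $\mathcal{G}$-measurable $b$. The operator $\T_\infty$ is the dynamic programming operator for minimizing the probability of consecutive losses. Given $\mathcal{G}$ and $\zeta$, the $l$ losses therefore have probability at least $f^\infty_l(h_{t+1},0)\geq\chi^{-1}r_\infty^l$. Since $\E[|A_u^l\zeta+b|^2|\mathcal{G}]\geq\alpha_1^{2l}$, the second claim follows.
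\end{IEEEproof}

The last lemma constructs a policy that matches the converse. During a burst of losses, both ends maintain a box around the unstable part of $e_k$, and the flags cut its longest side. The shares of the cut use a value of $s$ that is adapted to the current shape of the box.

\begin{lemma}\label{lem:ach}
Let $\kappa'>\max\{\kappa,\bar{\lambda}\}$. There are a switching policy with payloads $\check{x}_k$ and $\mathcal{I}^d_k$-measurable estimates $\hat{e}_k$ such that
\begin{align*}
\E|e_k-\hat{e}_k|^2\lesssim\sum_{t=0}^k(\kappa')^t\qquad\text{for all }k\geq0.
\end{align*}
The flags, $e_k$, and $\hat{e}_k$ depend neither on the inputs nor on the horizon.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Parameters.} Choose $\kappa_1$ with $\max\{\kappa,\bar{\lambda}\}<\kappa_1<\kappa'$, then $\vartheta>1$ with $\vartheta^4\bar{\lambda}\leq\kappa_1$, and then an integer $q\geq3$ with
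\begin{align}\label{eq:q}
8\chi\underline{r}^{-2}\kappa^q\leq\kappa_1^q.
\end{align}
Next choose $p\in(0,1)$, and after it $\delta>0$, such that
\begin{align}\label{eq:mean}
\Big(\sum_{i=1}^{n_u}\rho_iX_i^p+n_u\delta^p\Big)^{2/p}\leq4\prod_{i=1}^{n_u}X_i^{2\rho_i}
\end{align}
for all probability vectors $\rho$ and all $X_i\in[\underline{\beta}^q,\alpha_1^q]$. This is possible because $\log\sum_i\rho_iX_i^p=p\sum_i\rho_i\log X_i+O(p^2)$ uniformly on this compact set, and because $\sum_i\rho_iX_i^p\geq\underline{\beta}^{qp}$.

By rescaling the real Jordan form, we find a basis in which $A=\diag(\Xi D+\Sigma,A_0')$. Here $D=\diag(\alpha_1,\dots,\alpha_{n_u})$, the matrix $\Xi$ is orthogonal and commutes with $D$, the nilpotent part $\Sigma$ is as small as we wish, and $A_0'$ has spectral radius at most one. We take $\Sigma$ so small that
\begin{align*}
\Delta_t=\Xi^{-t-q}\big((\Xi D+\Sigma)^q-(\Xi D)^q\big)\Xi^t
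\end{align*}
satisfies $\|\Delta_t\|_\infty\leq\delta$ for all $t$.

\emph{Step 2: Runs.} A run starts at each time $t_0$ with $\tau_{t_0}=0$ and ends with the next delivery. The policy is restarted in each run. Fix $t_0$, and let $F_t$ be the event that a run starts at $t_0$ and that its first $t$ slots are lost. Let $\xi_t$ be $\Xi^{-t}$ times the first $n_u$ coordinates of $e_{t_0+t}$ in the above basis. On $F_{t+q}$, \eqref{eq:err} gives
\begin{align}\label{eq:xi}
\xi_{t+q}=(D^q+\Delta_t)\xi_t+\tilde{\eta}_t,
\end{align}
where $\|\tilde{\eta}_t\|_\infty\lesssim\sum_{i=1}^q|\eta_{t_0+t+i}|$.

Set $\eta_i=0$ for $i<0$. Let $Z$ be the least integer $z\geq1$ such that $|\eta_{t_0+t}|\leq\vartheta^{\max\{t,z\}}$ for all $t\geq-\omega$. Detectability of $(A,C)$ bounds the covariances of the Gaussian vectors $\eta_i$. Hence, for some constant $\varrho>0$,
\begin{align*}
\Prob(Z>z)\lesssim\sum_{t\geq-\omega}\exp\big(-\varrho\,\vartheta^{2\max\{t,z\}}\big).
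\end{align*}
Every exponential moment of $Z$ is therefore finite, uniformly in $t_0$. On $F_0$, the vector $e_{t_0}$ is a sum of at most $\omega+1$ terms $A^i\eta_{t_0-i}$ with $0\leq i\leq\omega$. It follows that there is a deterministic constant $M\geq\vartheta$, independent of $t_0$ and of the flags, such that
\begin{equation}\label{eq:M}
\begin{aligned}
\|\xi_t\|_\infty&\leq M^{\max\{t,Z\}}&&\text{on }F_t,\\
\|\tilde{\eta}_t\|_\infty&\leq M\vartheta^t&&\text{for }t\geq Z.
\end{aligned}
\end{equation}
The variable $Z$ is used only in the analysis.

\emph{Step 3: The policy.} Divide the run into blocks $b=0,1,\dots$ of $q$ slots. At the start of block $b$, both ends hold an axis-parallel box with center $\hat{\xi}_b$ and half-widths $\ell_{b,i}>0$, beginning with $\hat{\xi}_0=0$ and $\ell_{0,i}=1$. As long as no packet is delivered, they proceed as follows.

The first flag of the block is $\tx$, so both flags are allowed in the second slot. The second flag is $\rtx$ if $\xi_{bq}$ lies outside the box, which we call an overflow, and $\tx$ otherwise. After an overflow, the remaining flags of the block are $\tx$, and the next box has $\hat{\xi}_{b+1}=0$ and $\ell_{b+1,i}=M^{(b+1)q}$.

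If there is no overflow, let $i^*$ be the first index of a longest side, and set
\begin{align}\label{eq:schoice}
\rho_i=\frac{\ell_{b,i}^p}{\sum_{i'}\ell_{b,i'}^p},\qquad s=\frac{1}{\rho_{i^*}}\in[1,n_u].
\end{align}
The remaining $q-2$ slots refine the interval that forms side $i^*$. When $l$ slots remain and the state is $(h,\tau)$, the current interval is cut into pieces, one for each $j\in\mathcal{J}(\tau)$ in increasing order, with relative lengths~\eqref{eq:share}. The encoder selects the first $j$ whose piece contains coordinate $i^*$ of $\xi_{bq}$, and that piece becomes the current interval. Let $\beta\in[\underline{\beta}^q,1]$ be the product of the selected shares, and let $\hat{\xi}_b'$ be the center of the reduced box. With $X_{i^*}=\alpha_{i^*}^q\beta$ and $X_i=\alpha_i^q$ for $i\neq i^*$, the next box is
\begin{equation}\label{eq:box}
\begin{aligned}
\hat{\xi}_{b+1}&=(D^q+\Delta_{bq})\hat{\xi}_b',\\
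\ell_{b+1,i}&=X_i\ell_{b,i}+\delta\ell_{b,i^*}+M\vartheta^{bq}.
\end{aligned}
\end{equation}
The decoder can compute every box from the flags and the fading states. For $bq\leq t<(b+1)q$, it takes the first $n_u$ coordinates of $\hat{e}_{t_0+t}$ to be $(\Xi D+\Sigma)^{t-bq}\Xi^{bq}\hat{\xi}_b$, and the others to be zero. Since the powers of $A_0'$ grow at most polynomially, on $F_t$ we have
\begin{align}\label{eq:errbox}
|e_{t_0+t}-\hat{e}_{t_0+t}|\lesssim\|\xi_{bq}-\hat{\xi}_b\|_\infty+\vartheta^{2t+Z}.
\end{align}

\emph{Step 4: Drift of a potential.} Suppose that $bq\geq Z$ and that $F_{(b+1)q}$ occurs. Then $\xi_{(b+1)q}$ lies in box $b+1$. After an overflow this follows from the first bound in~\eqref{eq:M}. Otherwise it follows from~\eqref{eq:xi}, \eqref{eq:box}, and the second bound. Hence no block $b\geq b_1:=\lceil Z/q\rceil+1$ has an overflow.

Define $\Psi_b=(\sum_i\ell_{b,i}^p)^{2/p}$, which is at least $\max_i\ell_{b,i}^2$. For $b\geq b_1$, subadditivity of $x\mapsto x^p$ and~\eqref{eq:box} give
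\begin{align*}
\Psi_{b+1}^{p/2}\leq\Big(\sum_i\rho_iX_i^p+n_u\delta^p\Big)\Psi_b^{p/2}+n_u(M\vartheta^{bq})^p.
\end{align*}
By~\eqref{eq:schoice}, the numbers $s\rho_i$ lie in $[0,1]$ and sum to $s$. Therefore $\prod_i\alpha_i^{\rho_i}\leq\varphi(s)^{1/s}$, and
\begin{align*}
\prod_iX_i^{2\rho_i}\leq\varphi(s)^{2q/s}\beta^{2/s}.
\end{align*}
Below, $M_1,M_2,\dots$ are deterministic constants that do not depend on $t_0$, $t$, or $b$. Using~\eqref{eq:mean} and the inequality $(x+y)^{2/p}\leq2x^{2/p}+M_1y^{2/p}$ for $x,y\geq0$, we obtain
\begin{align}\label{eq:drift}
\Psi_{b+1}\leq8\varphi(s)^{2q/s}\beta^{2/s}\Psi_b+M_2\vartheta^{2bq}.
\end{align}

Let $\mathcal{G}$ be generated by all the innovations, $h_{0:t_0}$, and $U_{0:t_0-1}$. Then $Z$ is $\mathcal{G}$-measurable. Given $\mathcal{G}$, the fading is still Markov and the later $U_k$ are still independent and uniform, so $\Prob(F_t|\mathcal{G})\leq\bar{\lambda}^t$.

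Condition further on the channel history up to a slot of block $b$ at which $l\leq q-2$ slots remain and the state is $(h,\tau)$. The value of $s$ is then known. Consider the product of the remaining $l$ shares, raised to the power $2/s$, times the indicator that these $l$ slots are lost. We claim that its conditional expectation is $f^s_l(h,\tau)$. This is trivial for $l=0$. If it holds for $l-1$ and the encoder selects $j$, the expectation is $g_j\beta_j^{2/s}$. By~\eqref{eq:equal}, this equals $f^s_l(h,\tau)$ whichever $j$ is selected, which proves the claim.

We apply the claim with $l=q-2$. By~\eqref{eq:harnack} and~\eqref{eq:q},
\begin{align*}
8\varphi(s)^{2q/s}f^s_{q-2}(h,\tau)\leq8\chi\underline{r}^{-2}\kappa^q\leq\kappa_1^q.
\end{align*}
Let $\psi_b=\E[\Psi_b\ind_{F_{bq}}|\mathcal{G}]$. Since $\vartheta^2\bar{\lambda}\leq\kappa_1$, \eqref{eq:drift} yields
\begin{align}\label{eq:psi}
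\psi_{b+1}\leq\kappa_1^q\psi_b+M_2\kappa_1^{bq},\qquad b\geq b_1.
\end{align}

\emph{Step 5: Summation.} The update rules imply that $\|\hat{\xi}_b\|_\infty+\max_i\ell_{b,i}\leq M_3^{b+1}$ on every path. Since $b_1q\leq Z+2q$, we have $\psi_{b_1}\kappa_1^{-b_1q}\leq M_4^Z$. Iterating~\eqref{eq:psi} and using $\kappa_1<\kappa'$ gives $\psi_b\leq M_5^Z(\kappa')^{bq}$ for $b\geq b_1$.

For $b\geq b_1$, the square of the first term in~\eqref{eq:errbox} is at most $\Psi_b$. For $b<b_1$, that term is at most $M_6^Z$ by~\eqref{eq:M}, and $t\leq Z+2q$. The square of the second term contributes at most $\vartheta^{2Z}(\vartheta^4\bar{\lambda})^t\leq\vartheta^{2Z}\kappa_1^t$. In all cases,
\begin{align*}
\E\big[|e_{t_0+t}-\hat{e}_{t_0+t}|^2\ind_{F_t}\big|\mathcal{G}\big]\leq M_7^Z(\kappa')^t.
\end{align*}
The expectation of $M_7^Z$ is bounded uniformly in $t_0$. Each time $k$ belongs to exactly one run, so summing over $t_0=k-t$ completes the proof.
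\end{IEEEproof}

With these lemmas in hand, we turn to the theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
\emph{Step 1: Existence of minimizers.} We use~\cite[Proposition~7.33]{bs}: if $X$ is metrizable, $Y$ is compact and metrizable, and an extended-real function on $X\times Y$ is lower semicontinuous, then its infimum over $Y$ is lower semicontinuous on $X$ and is attained by a Borel selector. The spaces $\mathcal{C}_k$ and $\mathcal{D}_k$ are finite products of spheres, hence compact and metrizable. Since $\Lambda_k\succ0$, the quadratic term in~\eqref{eq:bellman} is lower semicontinuous, also at $c^\circ=\infty$. If $J_{k+1}$ is nonnegative and lower semicontinuous, then so is $G_k$, by Fatou's lemma. The cited proposition then provides $\delta_k$ and shows that $G^{\tx}_k$, and thus $J_k$, is lower semicontinuous. This proves the claim for~\eqref{eq:gtx} by backward induction. The same argument applies to~\eqref{eq:init}.

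\emph{Step 2: Lower bound.} Take any deterministic profile, with arbitrary payloads. The variables $\bar{x}_k$, $e_k$, and $\varepsilon_k$ are still defined as in Section~\ref{sec:main} and satisfy~\eqref{eq:err}, although the decoder may not know $\bar{x}_k$. We attach tables to this profile.

Suppose that slots $k,\dots,t-1$ are lost, with given flags and fading states. Then $\mathcal{I}^d_t$, the inputs, and the offset $-a_t-L_t\bar{x}_t$ are determined by these symbols, $\mathcal{I}^d_k$, and $\bar{x}_k$. Collect these offsets in a loss table $c_k$, with zero entries for words that violate the cap.

Similarly, suppose that the payload of slot $k$, formed at time $g$, is repeated until it is delivered in a slot $t\geq k$, with given fading states. The resulting loss table at time $t+1$ is determined by these states, $\mathcal{I}^d_k$, $u_k$, the payload, and $\check{x}_g$. Collect these loss tables in a delivery table $\tilde{d}_k$, again with zeros where the cap is violated.

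Both $c_k$ and $\tilde{d}_k$ are $\mathcal{F}_k$-measurable. Take any $d_0$, and define $d_{k+1}$ by~\eqref{eq:tables}. By construction, $c_{k+1}$ also obeys~\eqref{eq:tables}, and $\tilde{d}_k=d_k$ whenever $u_k=\rtx$. Moreover, $a_k+L_k\check{x}_k=L_ke_k-c_k^\circ$. Given $\mathcal{F}_k$, the variables $\eta_{k+1}$, $h_{k+1}$, and $U_k$ are independent, so
\begin{align}
\E[J_{k+1}(\theta_{k+1})|\mathcal{F}_k]&=G_k\big(e_k,\ind_{u_k=\rtx}\varepsilon_k,h_k,j_k,c_k,\tilde{d}_k\big)\nonumber\\
&\geq\min\{G^{\tx}_k(\theta_k),G^{\rtx}_k(\theta_k)\}.\label{eq:verify}
\end{align}
Combining this with~\eqref{eq:bellman} and iterating, we obtain
\begin{align}\label{eq:lb}
\sum_{k=0}^N\E\|L_ke_k-c_k^\circ\|^2_{\Lambda_k}\geq\E[J_0(\theta_0)]\geq\E[J^\star(h_0)].
\end{align}
The last inequality holds because $c_0$ is a function of $h_0$ alone. By Lemma~\ref{lem:sq}, $(N+1)\Upsilon_N\geq\Theta_N+\E[J^\star(h_0)]$. Since zero inputs give a finite cost, $\E[J^\star(h_0)]$ is finite.

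\emph{Step 3: Attainment.} We check by induction that the decoder of the stated profile knows $c_k$. It knows $c_0$, and after a loss it reads $c_{k+1}$ from $c_k$. Suppose that slot $k$ delivers the payload $\check{x}_g$. The decoder then knows $e_g=\check{x}_g-\bar{x}_g$, $h_g$, and $c_g$, and hence $\tilde{d}_g=\delta_g(e_g,h_g,c_g)$. Following~\eqref{eq:tables} along $h_{g+1:k+1}$ gives $c_{k+1}$.

For this profile, \eqref{eq:verify} and~\eqref{eq:lb} hold with equality. In particular, $c_k^\circ\neq\infty$ almost surely, and on the exceptional null event we let the decoder use the offset zero. The profile is thus admissible and attains the lower bound.

\emph{Step 4: Certainty equivalence.} Fix $k$. Replace $a_k$ by $-L_k\E[\check{x}_k|\mathcal{I}^d_k]$ and keep all other rules, with both filters driven by the applied inputs. The recursion for $\theta_t$ does not involve the inputs, so the terms of~\eqref{eq:sq} with $t\neq k$ do not change. The $k$-th term decreases by
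\begin{align*}
\E\big\|a_k+L_k\E[\check{x}_k|\mathcal{I}^d_k]\big\|^2_{\Lambda_k}.
\end{align*}
By optimality this is zero. Since $\E[\check{x}_k|\mathcal{I}^d_k]=\E[x_k|\mathcal{I}^d_k]$, we obtain~\eqref{eq:ce}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
Repeating Steps~2 and~3 with all tables frozen at zero shows that $\Upsilon^{\lin}_N$ is attained by the corresponding rule~\eqref{eq:switch}. We show that the last input of this profile can be improved.

Let $F=\{\tau_{N-2}=0,\gamma_{N-2}=0\}$, which has positive probability. On $F$ we have $\tau_{N-1}=1$, $\varepsilon_{N-1}=\eta_{N-1}$, and $e_{N-1}=A_{N-2}e_{N-2}+\eta_{N-1}$. Put $H=\Lambda_N^{1/2}L_NA_{N-1}$, $\lambda_j=\lambda(h_{N-1},j)$, and
\begin{align*}
X=HK_{N-1}\nu_{N-1},\qquad Y=HA_{N-2}e_{N-2}.
\end{align*}
On $F$, the rule selects $\rtx$ at time $N-1$ exactly when $\lambda_1|X+Y|^2+(1-\lambda_1)|X|^2<\lambda_0|X+Y|^2$, that is, when
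\begin{align}\label{eq:ball}
(1-\lambda_0)|X|^2<(\lambda_0-\lambda_1)\big(2Y^TX+|Y|^2\big).
\end{align}
The vector $e_{N-2}$ is $K_{N-2}\nu_{N-2}$ plus a term independent of $\nu_{N-2}$. By~\eqref{eq:nondeg}, $Y^TX$ is therefore almost surely a nonzero linear function of $\nu_{N-1}$.

Condition on $F$, $Y$, and $h_{N-1}$, which are independent of $\nu_{N-1}$. Take a value of $\nu_{N-1}$ with $Y^TX>0$. If its negative satisfies~\eqref{eq:ball}, then so does the value itself. Furthermore, on the ray through this value there is an interval of points that satisfy~\eqref{eq:ball} while their negatives do not. Since $\nu_{N-1}$ has a positive even density, the product of $Y^TX$ and the indicator of~\eqref{eq:ball} has a strictly positive conditional mean.

Let $F'=F\cap\{u_{N-1}=\rtx,\gamma_{N-1}=1\}$. On $F'$ the decoder has received $\check{x}_{N-2}$, so $Y\ind_{F'}$ is $\mathcal{I}^d_N$-measurable. Also, $e_N=A_{N-1}\eta_{N-1}+\eta_N$ on $F'$. Hence
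\begin{align*}
&\E\big[\ind_{F'}Y^T\Lambda_N^{1/2}L_Ne_N\big]\\
&\qquad=\E\big[\ind_F\ind_{u_{N-1}=\rtx}(1-\lambda_1)Y^TX\big]>0.
\end{align*}
Thus $L_N\E[e_N|\mathcal{I}^d_N]$ is not almost surely zero. Subtracting it from $a_N$ strictly lowers the last term of~\eqref{eq:sq} and leaves the others unchanged.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
\emph{Lower bounds.} By detectability, choose $H$ such that $A-HQ^{1/2}$ is Schur stable, and write
\begin{align*}
x_{k+1}=(A-HQ^{1/2})x_k+HQ^{1/2}x_k+Ba_k+w_k.
\end{align*}
A stable linear system has a finite $\ell^2$ gain, and $R\succ0$. Hence $\sum_{k=0}^N\E|x_k|^2\lesssim(N+1)(\Upsilon_N+1)$ for every profile. Lemma~\ref{lem:conv} now gives
\begin{align}\label{eq:costlb}
\Upsilon^\star_N+1\gtrsim\frac{1}{N+1}\sum_{k=1}^N\sum_{l=0}^{k-1}\kappa^l.
\end{align}
The right side diverges if $\kappa\geq1$, and in that case Lemma~\ref{lem:conv} also rules out mean-square stability. Since $A$ is unstable, detectability forces $Q\neq0$, so $\Upsilon^\star_N\geq\tr(QW)>0$. Together with~\eqref{eq:costlb}, this gives $\liminf_N(\Upsilon^\star_N)^{1/N}\geq\max\{1,\kappa\}$. The same argument applies to $\Upsilon^{\lin}_N$ and $\kappa_{\lin}$.

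\emph{Upper bound in (i).} Stabilizability of $(A,B)$ bounds $S_k$ and $\Gamma_k$ uniformly in $k$ and $N$, and detectability of $(A,C)$ bounds $P_k$. Thus $\Theta_N\lesssim N+1$. Use the policy of Lemma~\ref{lem:ach} with $a_k=-L_k(\bar{x}_k+\hat{e}_k)$. By Lemma~\ref{lem:sq},
\begin{align*}
\Upsilon^\star_N\lesssim\sum_{t=0}^N(\kappa')^t\qquad\text{for every }\kappa'>\max\{\kappa,\bar{\lambda}\}.
\end{align*}
Since $\bar{\lambda}<1$, this proves the stated limit, and boundedness when $\kappa<1$. In the latter case, take $\kappa'<1$ and $a_k=-L(\bar{x}_k+\hat{e}_k)$ with $A-BL$ Schur stable. Then
\begin{align*}
x_{k+1}=(A-BL)x_k+BL(x_k-\check{x}_k+e_k-\hat{e}_k)+w_k.
\end{align*}
The forcing terms have bounded second moments, so $\sup_k\E|x_k|^2<\infty$.

\emph{Upper bound in (ii).} Fix $r>r_\infty$ and $\alpha>\alpha_1$, and choose $q$ with $\chi r_\infty^q\leq r^q$. Divide each run into blocks of $q$ slots. When $l$ slots of a block remain, select a flag that attains the minimum in $\T_\infty f^\infty_{l-1}$. By~\eqref{eq:harnack}, a whole block is lost with conditional probability at most $r^q$. The first $t$ slots of a run are therefore lost with probability $\lesssim r^t$. The flags and losses are independent of the innovations, so on this event the conditional second moment of $e_{t_0+t}$ is $\lesssim\alpha^{2t}$. Lemma~\ref{lem:sq} gives $\Upsilon^{\lin}_N\lesssim\sum_{t=0}^N(\alpha^2r)^t$. Since $\alpha^2r$ can be arbitrarily close to $\kappa_{\lin}$, this proves~(ii).

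\emph{Part (iii).} We have $\varphi(s)^{1/s}\leq\alpha_1$. By Lemma~\ref{lem:op}, $\kappa\leq(1-\underline{\beta})^{1/n_u}\kappa_{\lin}<\kappa_{\lin}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:1}]
We omit the fading state. For finite $s$, let $Y_l=f^s_l(0)^{-s/2}$. For $l\geq1$, the definition of $\T_s$ gives $Y_l=\lambda(0)^{-s/2}f^s_{l-1}(1)^{-s/2}$ and
\begin{align*}
f^s_l(\tau)^{-s/2}=Y_l+\lambda(\tau)^{-s/2}f^s_{l-1}(\tau+1)^{-s/2}
\end{align*}
for $1\leq\tau\leq\omega$, while $f^s_l(\omega+1)=f^s_l(0)$ for all $l$. Repeated substitution yields $Y_l=\sum_{j=1}^{\omega+1}\varpi_j^{-s/2}Y_{l-j}$ for $l>\omega$. If $r$ is the stated root, then $r^{-sl/2}$ solves the same recursion. The coefficients and the initial values are positive, so $Y_l$ stays between two positive multiples of this solution, and $r_s=r$.

In the same way, $f^\infty_l(0)=\min_j\varpi_jf^\infty_{l-j}(0)$ for $l>\omega$. This recursion is solved by the $l$-th power of $\min_j\varpi_j^{1/j}$, and the same comparison gives $r_\infty$. Finally, the left side of the equation for $r_s$ increases with $r$. Hence $r_s<\varphi(s)^{-2/s}$ is equivalent to the inequality in~\eqref{eq:static}, and Theorem~\ref{thm:3}(i) applies.
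\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{sbg} T.~Soleymani, J.~S. Baras, and D.~G\"und\"uz, ``Networked control with hybrid automatic repeat request protocols,'' arXiv:2405.07381, 2024.

\bibitem{sbgj} T.~Soleymani, J.~S. Baras, and D.~G\"und\"uz, ``Transmit or retransmit: A tradeoff in networked control of dynamical processes over lossy channels with ideal feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~11, pp.~7853--7866, 2024.

\bibitem{ceran} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, 2019.

\bibitem{bount} K.~Bountrogiannis, A.~Ephremides, P.~Tsakalides, and G.~Tzagkarakis, ``Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ,'' arXiv:2603.28369, 2026.

\bibitem{huang} K.~Huang, W.~Liu, M.~Shirvanimoghaddam, Y.~Li, and B.~Vucetic, ``Real-time remote estimation with hybrid ARQ in wireless networked control,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, 2020; arXiv:1903.12472.

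\bibitem{liu1} W.~Liu, D.~E. Quevedo, Y.~Li, K.~H. Johansson, and B.~Vucetic, ``Remote state estimation with smart sensors over Markov fading channels,'' arXiv:2005.07871, 2020.

\bibitem{liu2} W.~Liu, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li, ``Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels,'' arXiv:2104.04181, 2021.

\bibitem{lipsa} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{ren} X.~Ren, J.~Wu, K.~H. Johansson, G.~Shi, and L.~Shi, ``Infinite horizon optimal transmission power control for remote state estimation over fading channels,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{chak} J.~Chakravorty and A.~Mahajan, ``Remote estimation over a packet-drop channel with Markovian state,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

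\bibitem{etci} A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``Separation is optimal for LQR under intermittent feedback,'' arXiv:2603.27833, 2026.

\bibitem{gao} X.~Gao, E.~Akyol, and T.~Ba\c{s}ar, ``On remote estimation with multiple communication channels,'' in \emph{Proc. American Control Conf.}, 2016.

\bibitem{khoj} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti, ``The value of timing information in event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

\bibitem{nayyar} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{yuksel} S.~Y\"uksel, ``Jointly optimal LQG quantization and control policies for multi-dimensional systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{rabi} M.~Rabi, C.~Ramesh, and K.~H. Johansson, ``Separated design of encoder and controller for networked linear quadratic optimal control,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.

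\bibitem{tati} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\bibitem{minero} P.~Minero, M.~Franceschetti, S.~Dey, and G.~N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{kostina} V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686, 2018.

\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\bibitem{gray} R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

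\bibitem{falconer} K.~J. Falconer, ``The Hausdorff dimension of self-affine fractals,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~103, 1988.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.

\bibitem{shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.

\bibitem{horn} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.

\bibitem{bs} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\end{thebibliography}

\end{document}
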